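# All-or-Nothing Routing of Large Demands in Undirected Networks

Claude

*Autonomous unpublished manuscript*

The Capacity Violation Needed for Rounding Lies Between Two Fractional Powers of log n

***Abstract*—In the all-or-nothing flow problem, one admits as many splittable commodities as possible and routes each of them in full. We ask how far capacities must be violated to reach a constant fraction of the optimal throughput. We study undirected $n$-node networks whose commodities have a common demand that may exceed the edge capacities. The known bounds were $O(\log n/\log\log n)$ and $\Omega(\log\log n/\log\log\log n)$, and we improve both. For every fixed $\epsilon>0$, a randomized polynomial-time algorithm attains a $1-\epsilon$ fraction of the optimum with violation $O(\sqrt{\log n\log\log n})$. Conversely, keeping any constant fraction of the value of the strengthened linear relaxation can require violation $\Omega((\log n/\log\log n)^{1/4})$. Moreover, for some $\delta>0$, no polynomial-time algorithm guarantees even a $(\log n)^{-\delta}$ fraction of the optimum with violation $(\log n)^{\delta}$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$. Both lower bounds use demands far above the smallest capacity.**

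## I. Introduction

An operator who cannot serve every request can reject some of them or buy more capacity. Liu, Richa, Rost and Schmid [15] asked how much extra capacity an efficient algorithm needs in order to keep a constant fraction of the optimal throughput. They left open the best tradeoff and the question of lower bounds. In directed networks the answer in terms of $n$ is now known to be $\Theta(\log n/\log\log n)$ [6, 9]. In undirected networks the known bounds are exponentially far apart.

### A. The All-or-Nothing Flow Problem

An instance of *All-or-Nothing Flow (ANF)* has an undirected graph $G=(V,E)$ with $n$ nodes, $m$ edges and capacities $c_e>0$. It also has $k$ commodities $(s_i,t_i)$ with a common demand $d$. As in [15], we assume only that each commodity can be routed when it is alone.

A set of commodities is *routable with violation $\beta$* if its members can simultaneously send $d$ units each, with load at most $\beta c_e$ on every edge. Its *throughput* is its cardinality. Let $OPT$ be the largest throughput at violation 1. An *$(\alpha,\beta)$-approximation* finds, with high probability, a routing with throughput at least $\alpha\cdot OPT$ and violation $\beta$.

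We use the strengthened relaxation of [15], whose value we denote by $OPT_{LP}$. It is linear in the variables $x_i$ and $x_if_i$.

**LP 1** Strengthened Relaxation of ANF

$$\text{Maximize }\sum_i x_i\text{ subject to}$$

$$\begin{aligned}
&0\le x_i\le1,\quad f_i\text{ is an }s_i\text{–}t_i\text{ flow of value }d&&\forall i&&(1)\\
&\textstyle\sum_i x_if_i(e)\le c_e&&\forall e&&(2)\\
&f_i(e)\le c_e&&\forall i,e&&(3)
\end{aligned}$$

### B. Demands That Exceed Capacities

Most work on undirected routing makes the *no-bottleneck assumption* $d\le\min_e c_e$. This excludes bulk transfers that must be spread over many links. Without the assumption, the best published violation for constant throughput is $O(\log n/\log\log n)$, obtained by rounding LP 1 independently [6]. The best published lower bound is $\Omega(\log\log n/\log\log\log n)$ [3]. The upper bound does not use undirectedness, and the lower bound does not use large demands.

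### C. Our Contributions

We prove three results for undirected ANF with equal demands and no restriction on the capacities.

1. **Algorithm (Theorem II.8).** For fixed $\epsilon>0$ there is a randomized polynomial-time $(1-\epsilon,\,O(\sqrt{\log n\log\log n}))$-approximation. The guarantee holds relative to $OPT_{LP}$.
2. **Integrality gap (Theorem IV.1).** For every fixed $\alpha>0$, throughput $\alpha\cdot OPT_{LP}$ can require violation $\Omega((\log n/\log\log n)^{1/4})$.
3. **Hardness (Theorem V.4).** For some $\delta>0$ there is no polynomial-time $((\log n)^{-\delta},(\log n)^{\delta})$-approximation, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$.

Under this complexity assumption, the violation needed for constant throughput is therefore $(\log n)^{\Theta(1)}$, with an exponent bounded away from both 0 and 1. We do not determine the exponent. Our lower bounds do not apply to no-bottleneck instances.

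### D. Technical Novelty

If flow paths have $H$ edges, then rounding and discarding the overloaded paths gives constant throughput with violation $O(\log H)$. Known undirected lower bounds rely on high girth, which limits $H$ to about $\log n$. This is why they stop near $\log\log n$.

We pass this barrier with a high-dimensional grid in which each commodity moves along its own axis. Every small set of commodities has its own families of slanted cuts, which these commodities must cross and the others never meet. A flow thus crosses exponentially many different bottlenecks within one grid. High girth is needed only for the way the grids are connected. A commodity must fill an entire grid, and this is where large demands are used.

The algorithm reduces the number of hops to $\operatorname{polylog} n$ by routing over virtual links. It uses a random contraction where few terminals are nearby and a sparse spanner where many are. Balancing the two costs gives the square root.

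### E. Organization

Section II presents the algorithm. Section III builds the hard networks, and Sections IV and V derive the two lower bounds from them. Section VI discusses related work, and Section VII concludes. Logarithms are binary. For edge lengths $\ell$ we write $\mathrm{vol}(\ell)=\sum_ec_e\ell_e$.

## II. Algorithm and Analysis

Scale so that $d=1$, merge parallel edges, and fix a small $\epsilon>0$. We assume that $n$ is large in terms of $\epsilon$, since otherwise [6] gives constant violation. Set

$$\gamma=\log\log n,\quad L=\lceil\log^2n\rceil,\quad H=\log^4n,\quad \rho=\frac{\epsilon}{\gamma L},\quad \theta=2^{\sqrt{(\log n)/\gamma}},\quad B=\sqrt{\gamma\log n}.$$

An *overlay* has a collection of *links*, each of which is a path of $G$ viewed as a single edge. For each commodity $i$ it has a weighted set of *routes*, of total weight $1-z_i\le1$. A route is a simple $s_i$–$t_i$ path made of at most $H$ links. Let $g_i(a)$ be the weight of the routes of $i$ that use link $a$. Given a fractional solution $x$, define

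$$u_a=\sum_ix_ig_i(a)+\gamma\max_ig_i(a),\qquad U(e)=\sum_{a\ni e}u_a,\qquad \mathrm{loss}=\sum_ix_iz_i .$$

We call $u_a$ the *reservation* of $a$. Shortcutting a walk to a simple path cannot increase any reservation. Overlays can be averaged by keeping their links distinct and scaling their route weights. This averages both $U$ and the loss.

**Algorithm 2** Rounding Through an Overlay

1. Solve LP 1 and preprocess the solution (Claim II.2).
2. Compute an overlay with small reservations and small loss (Corollary II.7).
3. Select each commodity $i$ independently with probability $x_i$.
4. Delete all routes through links $a$ on which the selected commodities have total weight above $7u_a$.
5. Admit each selected commodity that retains weight at least $1/2$, and scale its routes to weight 1.
6. Repeat Steps 3–5 $O(k\epsilon^{-1}\log n)$ times and return the best outcome.

**Fact II.1** (Chernoff Bounds [17]). *Let $Y$ be a sum of independent variables in $[0,1]$, with $E[Y]\le M$. Then $\Pr[Y\ge6M]\le2^{-6M}$ and $\Pr[Y\le E[Y]-\epsilon M]\le e^{-\epsilon^2M/2}$.*

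**Claim II.2.** *After deleting some edges and commodities and losing a constant factor in the violation, we obtain with high probability a solution of LP 1 with $x_i\ge1/L$ for all $i$, with $1/(2m)\le c_e\le k$ for all $e$, and with $\mu:=\sum_ix_i\ge(1-\epsilon)OPT_{LP}$.*

*Proof.* Decompose each $f_i$ into simple paths. Delete the edges of capacity below $1/(2m)$ and the paths through them. By (3) this removes at most half of each $f_i$. Rescale the flows to value 1 and double the capacities.

If $x_i<1/L$, raise it to $1/L$ with probability $Lx_i$, and otherwise delete commodity $i$. By (3) and Fact II.1, the load of an edge $e$ exceeds $7c_e$ with probability at most $2^{-6L}$. Since $OPT_{LP}\ge1$, the bound on $\mu$ fails with probability at most $e^{-\epsilon^2L/2}$. Finally, replace $c_e$ by $\min\{7c_e,k\}$. □

In particular, at most $L\mu$ commodities remain.

**Claim II.3.** *Steps 3–5 put load at most $14U(e)$ on every edge $e$. Their expected throughput is at least $(1-2\epsilon)\mu-2\,\mathrm{loss}$.*

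*Proof.* The load bound is immediate. Condition on $i$ being selected. A link $a$ used by $i$ is overloaded only if the other commodities contribute at least $6u_a$. Each contributes at most $u_a/\gamma$, and their expected total is at most $u_a$. By Fact II.1 this has probability at most $2^{-6\gamma}$.

A route is therefore deleted with probability at most $H2^{-6\gamma}\le\epsilon$. The expected weight that $i$ lacks is at most $z_i+\epsilon$. By Markov's inequality, $i$ is rejected with probability at most $2(z_i+\epsilon)$. □

We first build an overlay that is cheap for one given length function.

**Fact II.4** (Spanners [1]). *For every integer $s\ge1$, every $N$-node graph has an efficiently computable subgraph with $O(N^{1+1/s})$ edges that stretches distances by at most $2s-1$.*

**Theorem II.5.** *Given positive lengths $\ell$, one can sample in polynomial time an overlay whose cost $\sum_e\ell_eU(e)+\mathrm{loss}$ has expectation $O(B\,\mathrm{vol}(\ell)+\epsilon\mu)$.*

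*Proof.* Distances refer to $\ell$, and all links are shortest paths. Let $R_i$ be a median path length of $f_i$. That is, at least half of the flow uses paths of length at most $R_i$, and at least half uses paths of length at least $R_i$. By (2),

$$\sum_ix_iR_i\le2\,\mathrm{vol}(\ell).\tag{4}$$

If $R_i>1$, give $i$ no routes. These commodities contribute at most $2\,\mathrm{vol}(\ell)$ to the loss. If $R_i\le\rho$, give $i$ its own link from $s_i$ to $t_i$. This costs at most $2\gamma\rho\le2\epsilon x_i$.

Let $S$ be the set of terminals of the remaining commodities, so that $|S|\le2L\mu$. Call such a commodity *thin* if at most $\theta$ nodes of $S$ lie within distance $3R_i$ of $s_i$, and *thick* otherwise.

*Thin commodities.* Keep the paths of $f_i$ of length at most $R_i$, and scale them to a unit flow. This flow is at most $2f_i$.

We apply the partition of [5]. Put $A(v)=\max\{\rho,\mathrm{dist}(v,S)\}$. Choose a random order of $S$ and a uniform $\lambda\in[1,2]$. A node $w\in S$ *claims* $v$ if $\mathrm{dist}(w,v)\le\lambda A(v)$. Let $\pi(v)$ be the first node that claims $v$.

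Consider an edge $e=vv'$ on a kept path of a thin commodity $i$, with $A(v)\ge A(v')$. Since $A(v)\le R_i$, every node that can claim $v$ or $v'$ lies within $3R_i$ of $s_i$. So there are at most $\theta$ such nodes. Sort them as $w_1,w_2,\dots$ by the least $\lambda$ at which they claim an end of $e$.

If $\pi(v)\ne\pi(v')$, then the first node in the random order to claim an end of $e$ claims exactly one. The function $\mathrm{dist}(w_j,\cdot)-\lambda A(\cdot)$ changes by at most $3\ell_e$ along $e$. Hence $w_j$ claims exactly one end only for $\lambda$ in an interval of length $6\ell_e/A(v)$. For such $\lambda$, each of $w_1,\dots,w_j$ claims an end, so $w_j$ comes first with probability at most $1/j$. Thus

$$\Pr[\pi(v)\ne\pi(v')]=O(\log\theta)\cdot\ell_e/A(v).\tag{5}$$

When $\pi(v)\neq\pi(v')$, replace $e$ by a link between these two nodes. Its length is at most $4A(v)+\ell_e$. By (2) and (3), its reservation is at most $2(1+\gamma)c_e$. By (5), these links cost $O(\gamma\log\theta)\,\mathrm{vol}(\ell)=O(B)\,\mathrm{vol}(\ell)$ in expectation.

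Complete the routes of $i$ with its own links from $s_i$ to $\pi(s_i)$ and from $\pi(t_i)$ to $t_i$. These have length at most $2\rho$ and cost $O(\epsilon x_i)$. By (5), a route has $O(\rho^{-1}\log\theta)\le\epsilon H$ links in expectation. Discarding the routes with more than $H$ links therefore adds at most $\epsilon\mu$ to the expected loss.

*Thick commodities.* Divide them into $O(\gamma)$ classes with $R/2<R_i\le R$, where $R=2^J\rho<2$. Fix one class. As *centers*, take a maximal set of its sources with pairwise distances above $6R$. The balls of radius $3R$ around the centers are disjoint, and each contains more than $\theta$ nodes of $S$. So there are at most $2L\mu/\theta$ centers. Every terminal of the class is within $7R$ of a center.

Let $N_{-1}$ be the set of terminals of the class. For $j=0,\dots,J$, put $\rho_j=2^j\rho$, and let $N_j$ be a maximal subset of $N_{j-1}$ with pairwise distances above $\rho_j$.

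Regard edges as line segments. The balls of radius $\rho_j/2$ around the nodes of $N_j$ are disjoint. Each is centered at a terminal of some $i$ with $R_i>\rho_j/2$. It therefore contains end pieces of length $\rho_j/2$ of paths that carry half of $f_i$. By (3), it accounts for at least $\rho_j/4$ of $\mathrm{vol}(\ell)$. Hence $|N_j|\le4\,\mathrm{vol}(\ell)/\rho_j$.

Link each node of $N_{j-1}$ to its nearest node in $N_j$, and each node of $N_J$ to its nearest center. These links have total length at most $\rho|N_{-1}|+O(\gamma)\,\mathrm{vol}(\ell)$. They lead each terminal to a center over length at most $9R$. So the two centers reached by a commodity are within $19R$ of each other.

Apply Fact II.4, with $s=\lceil2\log n/\log\theta\rceil=O(B)$, to the unweighted graph joining centers at distance at most $19R$. Turn the $O(L\mu/\sqrt\theta)$ spanner edges into links. Each commodity of the class now has a route with $O(s+\gamma)\le H$ links and length $O(sR_i)$. Give this route weight 1.

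The cost over all classes is at most $\sum_ix_i\,O(sR_i)$ plus $\gamma$ times the total length of the links. By (4), this is

$$O(s+\gamma^3)\,\mathrm{vol}(\ell)+2\gamma\rho L\mu+O(\gamma^2L\mu/\sqrt\theta)=O(B\,\mathrm{vol}(\ell)+\epsilon\mu).\qquad□$$

**Fact II.6** (Fractional Packing [18]). *Suppose that an oracle, given positive weights $p_0,\dots,p_m$, returns $y\in[0,w]^{m+1}$ with $\sum_jp_jy_j\le\sum_jp_j$. Then $O(w\log(m+1))$ efficiently chosen calls yield vectors whose average has all entries at most 2.*

**Corollary II.7.** *With high probability one can find in polynomial time an overlay with $U(e)=O(B)c_e$ for all $e$ and with $\mathrm{loss}=O(\epsilon\mu)$.*

*Proof.* By repetition, Theorem II.5 gives cost at most $C(B\,\mathrm{vol}(\ell)+\epsilon\mu)$ for a constant $C$. Given $p$, use the lengths $\ell_e=\epsilon\mu p_e/(Bp_0c_e)$. Return $y_e=U(e)/(CBc_e)$ and $y_0=\mathrm{loss}/(C\epsilon\mu)$. The cost bound is then exactly the inequality required by Fact II.6.

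The overlay has polynomially many links, each with $u_a\le k+\gamma$, and $c_e\ge1/(2m)$. So $w$ is polynomial. The average of the returned overlays has the stated properties. □

By Claim II.3, one run of Steps 3–5 has violation $O(B)$ and expected throughput $(1-O(\epsilon))\mu$. The throughput never exceeds $k$. It is therefore at least its mean minus $\epsilon\mu$ with probability at least $\epsilon\mu/k$. Step 6 amplifies this probability, and rescaling $\epsilon$ gives our first result.

**Theorem II.8.** *For every fixed $\epsilon>0$, Algorithm 2 runs in polynomial time on undirected ANF instances with equal demands. With high probability it achieves throughput at least $(1-\epsilon)OPT_{LP}$ with violation $O(\sqrt{\log n\log\log n})$.*

## III. Construction of Hard Networks

We show how to make an undirected network enforce a system of local packing constraints.

### A. Conflict Systems

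Fix integers $\tau\ge1$ and $\kappa,b\ge2$, and let $r=\kappa b$. A *conflict system* consists of a finite set $\mathcal U$ and a list of *stations*. A station $A$ has seats $1,\dots,r$, marked by distinct elements $u_1,\dots,u_r$ of $\mathcal U$. It also has a family of *conflicts*. These are nonempty sets of at most $\tau$ seats, and they include all singletons. Every element marks the same number $D\ge1$ of seats. The *size* of the system is $|\mathcal U|D$.

For $x\in[0,1]^{\mathcal U}$, let $\bar x$ be its average entry. We call $x$ a *packing* if, in every station,

$$\sum_{j=1}^rx_{u_j}\le\kappa\qquad\text{and}\qquad\sum_{j\in T}x_{u_j}\le1\ \text{ for every conflict }T.$$

For a set $J$ of seats of $A$, let $\mathrm{cov}_A(J)$ be the least number of conflicts whose union contains $J$. Given $\xi\in[0,1]^{\mathcal U}$, choose $A$ uniformly, and put each seat $j$ into $J$ independently with probability $\xi_{u_j}$. Then $E|J|=r\bar\xi$. The system is *sound* if, for every $\xi$,

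$$E[\mathrm{cov}_A(J)]\le2r\bar\xi/\tau+2.\tag{6}$$

### B. The Grid Box

Choose a prime $q$ between $\tau(2r+1)^\tau$ and twice this number. Put

$$Q=\{0,\dots,2qr-1\}^r,\qquad F=|Q|/2,\qquad P=(2r)^r.$$

Fix a station $A$. A *sign vector* is a vector $\sigma\in\{-1,0,1\}^r$ whose support is a conflict of $A$ and whose first nonzero entry is $+1$. There are at most $q/\tau$ sign vectors, and any two are linearly independent modulo $q$. Define

$$h_\sigma(y)=\lfloor\langle\sigma,y\rangle/q\rfloor .$$

Start with the grid graph on $Q$. An edge *crosses* $\sigma$ if $h_\sigma$ differs at its ends. Such an edge joins an *upper end* $y$, with $\langle\sigma,y\rangle\equiv0\pmod q$, to $y-\sigma_j\mathbf e_j$ for some $j$ in the support of $\sigma$.

For each $\sigma$ and $y$, consider the edges that cross $\sigma$ with upper end $y$ and cross no other sign vector. If there are any, move their upper ends to a new node $y_\sigma$. Join $y_\sigma$ to $y$ by an edge called a *neck* of $\sigma$. Set $h_\sigma(y_\sigma)=h_\sigma(y)-1$, and $h_{\sigma'}(y_\sigma)=h_{\sigma'}(y)$ for $\sigma'\ne\sigma$. The moved edges now cross nothing, and the neck crosses only $\sigma$. All edges so far are *inner edges* and have capacity $qr$.

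Finally, create a *port* for each $p\in\{0,\dots,2r-1\}^r$. Join every $y\in Q$ to the port $\lfloor y/q\rfloor$ by a *stalk* of capacity $\kappa$. The result is the *grid box* of $A$.

**Claim III.1.** *The grid box has the following properties.*

*(a) For each seat $j$ there is a flow that takes in $q^r$ units at every port with $p_j<r$ and delivers $q^r$ units at every other port. Each of these flows respects the capacities. So does their total load when they are weighted by a packing.*

*(b) For each conflict $T$ there are lengths $\ell_T$ on the inner edges with $\mathrm{vol}(\ell_T)\le4rF$. For each $j\in T$ there is a function $\varphi_{T,j}$ on the box that equals $p_j$ at port $p$. It changes by at most $\ell_T(e)$ along an inner edge $e$, and by at most 2 along a stalk.*

*Proof.* (a) For every $y\in Q$ with $y_j<qr$, send one unit through the stalk of $y$, straight to $y+qr\mathbf e_j$, and out through the stalk there. Each stalk carries one unit. Each grid edge in direction $j$ carries at most $qr$ units and is used by no other seat. A neck of $\sigma$ serves at most one edge in direction $j$. It therefore carries at most $qr$ units, and none if $\sigma_j=0$. The two packing conditions now bound the loads of stalks and necks.

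(b) Fix $\sigma$. It has at most $|Q|/q$ necks. Any other edge that crosses $\sigma$ also crosses some $\sigma'\ne\sigma$. Given $\sigma'$ and the direction of the edge, its upper end satisfies two independent linear equations modulo $q$. So there are at most $(q/\tau)\cdot\tau\cdot|Q|/q^2$ such edges. The edges crossing $\sigma$ thus have total capacity at most $qr\cdot2|Q|/q=4rF$.

Averaging over the sign vectors with support $T$, define

$$\ell_T(vv')=\operatorname{avg}_\sigma|h_\sigma(v)-h_\sigma(v')|,\qquad\varphi_{T,j}(v)=\operatorname{avg}_\sigma\sigma_jh_\sigma(v)$$

for inner edges $vv'$ and non-ports $v$. The volume bound and the bound along inner edges follow.

For $j'\ne j$, the average of $\sigma_j\sigma_{j'}$ is zero. So the average of $\sigma_j\langle\sigma,y\rangle$ is $y_j$, and $|\varphi_{T,j}(y)-y_j/q|\le1$ on $Q$. This gives the bound along stalks. □

By (b), a single length function slows all commodities of $T$, although its volume is only that of a constant number of their flows. It remains to connect the boxes so that these lengths cannot be bypassed.

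### C. The Network

**The template.** Every commodity follows the same template graph $Y$. A *label* is an element of $\{0,\dots,r-1\}\times\{0,\dots,2r-1\}^{r-1}$, so there are $P/2$ labels.

For every prime power $\Delta$ and odd $g\ge3$, there is an explicit $\Delta$-regular bipartite graph with $\Delta^g$ nodes per side and girth at least $g+5$ [13]. Keeping $P$ disjoint perfect matchings of such a graph gives a graph $\Gamma$ of girth above $\kappa$. It has $W$ nodes per side, where $P\le W\le P^{O(\kappa)}$.

Form $3\kappa$ *layers*, which are alternately copies of the two sides of $\Gamma$. Join consecutive layers alternately by the first $P/2$ and the last $P/2$ matchings, and index each half by the labels. The edges at any node map to distinct edges of $\Gamma$, so the layered graph also has girth above $\kappa$. Layers $\kappa+1,\dots,2\kappa$ are the *middle layers*.

Give each node of the first layer one incoming half-edge per label, and each node of the last layer one outgoing half-edge per label. All edges and half-edges so far have *value* $q^r$.

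Split the incoming half-edges into as few groups of size at most $P-1$ as possible. Attach each group to a new node. Give that node one incoming half-edge, whose value is the total value of the group. Repeat until a single half-edge remains, at the *source root*. Treat the outgoing half-edges symmetrically, ending at the *sink root*.

The template has $\Lambda=O(\kappa)$ levels, counting both layers and tree levels. The values form a flow of size $d:=WF$ through every level. A closed trail through a middle node either contains a cycle of the layered graph or reaches one of the two trees. In both cases it has more than $\kappa$ edges.

**Commodities and boxes.** Let $N_0=(r+2)^{\kappa r}P^{\kappa^2}$. Let $Z$ be the least multiple of $D$ with $Z\ge50rN_0^2$. Create $Z$ commodities for each $u\in\mathcal U$, called its *copies*, so that $k=Z|\mathcal U|$.

For each template node $\nu$, create $Z/D$ boxes for every station, which makes $k/r$ boxes in all.

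- If $\nu$ lies in a layer, these are grid boxes. For seat $j$, the incoming edge with label $(a,z)$ corresponds to the port with $p_j=a$ and remaining coordinates $z$. The outgoing edge with that label corresponds to the port with $p_j=r+a$ and remaining coordinates $z$.
- If $\nu$ lies in a tree, each box is a star. It has one port for every edge or half-edge at $\nu$, common to all seats. The port is joined to the center by a stalk whose capacity is $\kappa$ times the value of that edge.

At $\nu$ there are exactly $Z$ seats marked $u$. Assign the copies of $u$ to them by a uniformly random bijection, independently for all $u$ and $\nu$. Each commodity now has one box for every template node.

For each commodity and each template edge, join the corresponding ports of its two boxes by a *connector*. The capacity of the connector is the value of the edge. The terminals $s_i$ and $t_i$ are the ports of the two half-edges in the root boxes of $i$. Every box has at most $P$ ports, and every port meets at most one connector of each commodity.

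### D. Analysis

**Claim III.2.** *Every commodity can be routed alone. For every packing $x$, giving the value $x_u$ to all copies of $u$ is feasible for LP 1.*

*Proof.* Route each commodity along the template flow, using Claim III.1(a) inside grid boxes. A connector is used by only one commodity. The commodities in a star have total weight at most $\kappa$. □

Define *base lengths* by giving length 1 to connectors, $b$ to stalks and 0 to inner edges. Suppose the template flow through $\nu$ is $\phi$. Then the stalks of each of its $k/r$ boxes have volume $2\phi\kappa b=2\phi r$. Summing over $\nu$ and adding the connectors, the base lengths have volume at most $3kd\Lambda$.

Call a simple path from $s_i$ to a port *short* if its base length is below $\kappa r/2$. We define a bipartite graph $I_i$ on commodities and boxes. It joins $i$ to its two root boxes. For each connector on a short path, it also joins the commodity of that connector to the two boxes at its ends. Call $i$ *good* if these edges form a tree.

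**Claim III.3.** *With probability at least $11/12$, all but at most $k/r$ commodities are good.*

*Proof.* A short path is a sequence of at most $\kappa r$ steps from port to port. A step along a connector is specified by a seat of the current box. A step through a box is specified by its exit port. A step of the second kind has length at least $2b$, so there are at most $\kappa^2$ of them. Hence there are at most $N_0$ specifications, counting all prefixes.

Reveal $I_i$ by following these specifications, querying the bijections only when needed. This takes at most $2N_0$ queries. Each asks for the commodity in a seat, or for the box of a commodity at a template node.

An answer that is not yet known is uniform among at least $Z-2N_0$ candidates. At most $2N_0$ of them have been seen before, and only these can close a cycle. So $i$ fails to be good with probability at most $4N_0^2/(Z-2N_0)\le1/(12r)$. Markov's inequality completes the proof. □

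For a set $X$ of commodities and a box $K$, let $\mathrm{cov}(K,X)$ be the least number of conflicts covering the seats of $K$ that are held by $X$.

**Claim III.4.** *If the system is sound, then with probability at least $11/12$ the following holds for all $X$ simultaneously. The average of $\mathrm{cov}(K,X)$ over the $\kappa Wk/r$ boxes of the middle layers is at most $2r|X|/(k\tau)+3$.*

*Proof.* Fix $X$, and let $\xi_u$ be the fraction of the copies of $u$ that lie in $X$. The seats of one box are filled by independent bijections. By (6), the expected average is at most $2r|X|/(k\tau)+2$.

The bijections of the middle layers have $\kappa Wk$ entries in total. Exchanging two entries of a bijection changes $\sum_K\mathrm{cov}(K,X)$ by at most 2. Exposing the entries one at a time thus gives a martingale with differences at most 2. By Azuma's inequality [16], the sum exceeds its mean by $\kappa Wk/r$ with probability at most

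$$\exp\bigl(-\kappa Wk/(8r^2)\bigr)\le e^{-4k},$$

because $W\ge(2r)^r$ and $r\ge4$. A union bound over the $2^k$ sets completes the proof. □

Given $X$, choose a minimum cover in every middle box. Let $\ell^X$ be the base lengths plus, in each middle box, the sum of $\ell_T$ over the conflicts $T$ of its cover.

**Claim III.5.** *If $i\in X$ is good, then $s_i$ and $t_i$ are at $\ell^X$-distance at least $\kappa r/2$.*

*Proof.* Suppose that $\Pi$ is a simple $s_i$–$t_i$ path of smaller length. Then $\Pi$ is short, and it traces a closed walk in the tree $I_i$. The walk goes from $i$ to the box of $s_i$. It then moves box–commodity–box for each connector, and finally returns from the box of $t_i$ to $i$.

A walk that leaves a node of a tree next returns to it from the same neighbor. Hence each connector of a commodity on $\Pi$ starts in the box where that commodity's previous connector ended. The connectors of any one commodity therefore trace a trail in $Y$. For $i$, this trail runs from the source root to the sink root.

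*Step 1: A subpath of $\Pi$ between distinct ports of one box has length at least $2b$.*

If the subpath uses a stalk, it uses at least two. Otherwise it consists only of connectors. Each connector joins different boxes. Consecutive connectors share a port, so they belong to different commodities. The subpath would then trace a closed non-backtracking walk in a tree, which is impossible.

*Step 2: A subpath of $\Pi$ that leaves a middle box and ends on its first return to that box has length at least $2r$.*

Since $I_i$ is a tree, its first and last edges are connectors of the same commodity $i'$. The connectors of $i'$ on the subpath trace a closed trail through a middle node of $Y$. So there are more than $\kappa$ of them. Between any two consecutive ones, $\Pi$ joins distinct ports of one box. By Step 1, the total length is at least $2b\kappa=2r$.

*Step 3: $\Pi$ pays for every middle layer.*

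Renumber the middle layers as $0,\dots,\kappa-1$. Consider a box of $i$ in middle layer $a$, where $i$ has seat $j$. Choose a conflict $T\ni j$ from its cover, and put $\varphi=ar+\varphi_{T,j}$ on this box.

The trail of $i$ has a piece that enters layer 0 from the preceding layer, stays in the middle layers, and leaves layer $\kappa-1$ for the following layer. Along the corresponding part of $\Pi$, the function $\varphi$ rises from at most $r-1$ to at least $\kappa r$. This part splits into pieces of three kinds.

- *Connectors of $i$.* Both ends have the same label, so $\varphi$ does not change.
- *Edges of middle boxes of $i$.* By Claim III.1(b) and $b\ge2$, the change in $\varphi$ is at most the length.
- *Excursions as in Step 2.* They have length at least $2r$, while $\varphi$ differs by less than $2r$ between ports of one box.

So $\Pi$ has length at least $(\kappa-1)r\ge\kappa r/2$, a contradiction. □

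**Theorem III.6.** *There is an absolute constant $C_0\ge1$ with the following property. From a sound conflict system one can sample an undirected ANF instance with equal demands and*

$$n\le|\mathcal U|D\cdot2^{O(r(\kappa^2+\tau)\log r)},$$

*in time polynomial in this bound, such that:*

*(a) Every packing $x$ gives $OPT_{LP}\ge\bar xk$. If $x$ is integral, then also $OPT\ge\bar xk$.*

*(b) With probability at least $5/6$, for every $1\le\beta\le\tau/32$, every set routable with violation $\beta$ has at most $C_0\beta k/r$ commodities.*

*Proof.* A box has $2^{O(r\tau\log r)}$ nodes, the template has $P^{O(\kappa)}$ nodes, and $k\le|\mathcal U|(D+50rN_0^2)$. This gives the size bound. Part (a) is Claim III.2.

For (b), assume the conclusions of Claims III.3 and III.4, and let $X$ be routable with violation $\beta$. The total $\ell^X$-length of its flow is at most $\beta\,\mathrm{vol}(\ell^X)$. By Claims III.5 and III.1(b),

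$$\Bigl(|X|-\frac kr\Bigr)\frac{d\kappa r}2\le\beta\left(3kd\Lambda+4rF\cdot\frac{\kappa Wk}r\Bigl(\frac{2r|X|}{k\tau}+3\Bigr)\right).$$

Dividing by $d\kappa r/2$ and using $d=WF$ gives

$$|X|-\frac kr\le\frac{16\beta}\tau|X|+\Bigl(\frac{6\Lambda}\kappa+24\Bigr)\frac{\beta k}r .$$

Since $16\beta/\tau\le1/2$ and $\Lambda=O(\kappa)$, part (b) follows. □

## IV. Application 1: Integrality Gap

Given $0<\alpha\le1\le\beta$, set $b=\tau=\lceil32\beta\rceil$ and $\kappa=\lceil2C_0\beta/\alpha\rceil$. Take a single station, in which every nonempty set of at most $\tau$ seats is a conflict. This system is sound, because $\mathrm{cov}(J)=\lceil|J|/\tau\rceil$.

The constant vector $1/\tau$ is a packing, so $OPT_{LP}\ge k/\tau=\kappa k/r$. By Theorem III.6(b), some outcome of the construction allows throughput at most $C_0\beta k/r<\alpha\cdot OPT_{LP}$ at violation $\beta$. Since $\tau=O(\kappa)$, we have $\log n=O(\kappa^3\tau\log\kappa)$. This proves our second result.

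**Theorem IV.1.** *For all $0<\alpha\le1\le\beta$ there is an undirected ANF instance with equal demands and*

$$\log n=O\bigl(\beta^4\alpha^{-3}\log(2\beta/\alpha)\bigr)$$

*in which every set routable with violation $\beta$ has throughput below $\alpha\cdot OPT_{LP}$. In particular, guaranteeing a fixed fraction $\alpha$ of $OPT_{LP}$ requires $\beta=\Omega((\log n/\log\log n)^{1/4})$. For every fixed $\beta$, the integrality gap is $\Omega((\log n/\log\log n)^{1/3})$.*

## V. Application 2: Hardness of Approximation

We now need a conflict system that has a large integral packing when a formula is satisfiable and is sound otherwise.

**Fact V.1** (Label Cover [4, 12, 21]). *For $0<\eta\le1/2$, a 3SAT formula of size $N$ can be converted in time $N^{O(\log(1/\eta))}$ into a biregular bipartite graph with sides $V_1,V_2$, alphabets $\Sigma_1,\Sigma_2$, and a map $\pi_e:\Sigma_1\to\Sigma_2$ for each edge. The degrees and alphabet sizes are $\eta^{-O(1)}$, and $|\Sigma_1|\ge2$. An assignment of symbols to nodes satisfies $e=vw$ if $\pi_e$ maps the symbol of $v$ to that of $w$. If the formula is satisfiable, some assignment satisfies all edges. Otherwise, none satisfies more than an $\eta$ fraction.*

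For an integer $\beta\ge2$, set

$$\tau=32\beta,\qquad\kappa=\lceil2C_0\beta^2\rceil,\qquad\eta=(\kappa\tau)^{-2},\qquad b=|\Sigma_1|.$$

Let $\mathcal U=V_1\times\{1,\dots,\kappa\}\times\Sigma_1$. Create a station for each $w\in V_2$ and each sequence of edges $e_1=v_1w,\dots,e_\kappa=v_\kappa w$, with repetition allowed. Its seats are marked by the elements $(v_g,g,\lambda)$, for $1\le g\le\kappa$ and $\lambda\in\Sigma_1$. The seats with the same $g$ form a *group*. By biregularity, all elements mark equally many seats.

Two seats $(v_g,g,\lambda)$ and $(v_{g'},g',\lambda')$ *agree* if $g\ne g'$ and $\pi_{e_g}(\lambda)=\pi_{e_{g'}}(\lambda')$. A conflict is a nonempty set of at most $\tau$ seats, no two of which agree.

**Claim V.2.** *If the formula is satisfiable, there is an integral packing $x$ with $\bar x=\kappa/r$.*

*Proof.* Take an assignment that satisfies all edges. Select $(v,g,\lambda)$ exactly when $\lambda$ is the symbol of $v$. Each station then has $\kappa$ selected seats, and any two of them agree. □

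**Claim V.3.** *If the formula is unsatisfiable, the system is sound.*

*Proof.* Fix $\xi$. Call $(v,g)$ *heavy* if $\sum_\lambda\xi_{(v,g,\lambda)}>\tau$, and *light* otherwise. Let $J_g$ be the part of $J$ in group $g$. It can be covered by at most $|J_g|/\tau+1$ conflicts. For a fixed station in which $(v_g,g)$ is heavy, this has expectation at most $2E|J_g|/\tau$.

Let $J'$ be the union of the light parts, and let $M$ be its number of agreeing pairs. Cover one seat of each such pair by a singleton, and split the remaining seats into sets of size at most $\tau$. This uses at most $M+|J'|/\tau+1$ conflicts. To prove (6), it therefore suffices to show that $E[M]\le1$.

Fix $g\ne g'$, and let $\xi'$ be $\xi$ with all heavy entries set to zero. Build a random assignment with independent choices as follows. Each $v\in V_1$ takes the symbol $\lambda$ with probability $\xi'_{(v,g,\lambda)}/\tau$. Each $w\in V_2$ picks a uniform edge $e'=v'w$, draws $\lambda'$ with probability $\xi'_{(v',g',\lambda')}/\tau$, and takes $\pi_{e'}(\lambda')$. With the remaining probability, a node takes an arbitrary symbol.

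The expected fraction of satisfied edges is at least $\tau^{-2}$ times the expected number of agreeing pairs of $J'$ between groups $g$ and $g'$. This number is therefore at most $\tau^2\eta$. Summing over $g$ and $g'$ gives $E[M]\le\kappa^2\tau^2\eta=1$. □

**Theorem V.4.** *There is a constant $\delta>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, undirected ANF with equal demands has no randomized polynomial-time $((\log n)^{-\delta},(\log n)^\delta)$-approximation.*

*Proof.* Apply the construction of Section III to the system above. The construction, its size bound and Claim III.2 do not use soundness.

If the formula is satisfiable, then $OPT\ge\kappa k/r$. A $(1/\beta,\beta)$-approximation then returns at least $2C_0\beta k/r$ commodities. If it is unsatisfiable, then with probability at least $5/6$ no routing with violation $\beta$ has more than $C_0\beta k/r$ commodities. Such an algorithm therefore decides satisfiability with bounded error.

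The parameters $r$, $\kappa$, $\tau$ and $1/\eta$ are polynomial in $\beta$. Hence $\log n\le O(\log N\log\beta)+\beta^a$ for a constant $a$. Choose $\beta=\lceil(\log N)^{1/a}\rceil$. The reduction then takes time $N^{O(\log\log N)}$. For large $N$ we have $\log n\le\log^2N$, and so $\beta\ge(\log n)^{1/(2a)}$. The theorem follows with $\delta=1/(2a)$. □

## VI. Related Work

Chekuri, Khanna and Shepherd [7, 8] introduced ANF and gave polylogarithmic approximations in undirected graphs under the no-bottleneck assumption. Liu et al. [15] dropped that assumption and added constraint (3). They obtained a third of the optimal throughput with violation $O(\sqrt{k\log n})$ by randomized rounding [20]. Chaturvedi et al. [6] improved this to a $1-\epsilon$ fraction with violation $O(\log n/\log\log n)$. Their result also covers directed graphs, weights and unequal demands, which Theorem II.8 does not. Even and Medina [11] study large demands online.

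In directed graphs, Chuzhoy et al. [9] proved $n^{\Omega(1/\beta)}$ hardness for $\beta$ up to order $\log n/\log\log n$. The closest work to our lower bounds is by Andrews et al. [3]. For undirected graphs with unit demands and capacities, they proved hardness $(\log n)^{(1-\epsilon)/(\beta+1)}$ for $\beta$ up to order $\log\log n/\log\log\log n$. They assume that NP has no zero-error quasi-polynomial algorithms. In their bound the exponent shrinks as $\beta$ grows. With large demands, Theorem IV.1 shows that the gap shrinks only polynomially in $\beta$.

Several of our tools come from earlier work. Combining a random locally tree-like network with a volume bound goes back to Andrews [2] and Andrews et al. [3]. Comparing many neighbors in a label cover instance follows Feige [12]. The grid box, and the template that keeps flows from bypassing it, are to our knowledge new.

In the algorithm, the reduction to a single length function follows Räcke [19]. The partition and the argument for (5) are due to Călinescu, Karloff and Rabani [5], and such contractions were applied to flows in [10, 14]. Step 4 is a form of rounding with alteration [22].

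## VII. Conclusion

For equal demands of arbitrary size in undirected networks, the violation needed to keep a constant fraction of $OPT_{LP}$ lies between $(\log n)^{1/4-o(1)}$ and $(\log n)^{1/2+o(1)}$. Under the assumption of Theorem V.4, no efficient method avoids a power of $\log n$. All three results also hold for full-duplex networks, in which each direction of an edge has capacity $c_e$, because violations in the two models differ by at most a factor of 2.

The main open question is the exact exponent. It would also be useful to extend Theorem II.8 to weighted commodities with unequal demands.
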